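\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\fmax}{f_{\mathrm{max}}}
\newcommand{\fmin}{f_{\mathrm{min}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Integral bounds for the maximum of a polynomial over a polytope:\\
a short proof by arithmetic and geometric means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Loera, Dutra, and K\"oppe bound the maximum of a nonnegative polynomial $f$
over a polytope $P$ in terms of the integrals $\int_P f(x)^k\dd x$. We give a
short proof of their theorem by writing the upper bound as the minimum of a sum
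of two terms. We also correct two clauses of the statement, and we give an
elementary proof of their companion theorem on Handelman decompositions.
\end{abstract}

\section{Introduction}

Let $P\subset\R^d$ be a full-dimensional polytope described by $n$ rational
linear inequalities, and let $f\in\Q[x_1,\dots,x_d]$ have total degree $D$. We
are interested in two-sided estimates for
\[
 \fmax:=\max\{f(x)\mid x\in P\}.
\]

We first recall the closest earlier work. For nonnegative $f$ and fixed $d$, De
Loera, Hemmecke, K\"oppe, and Weismantel \cite{DHKW} approximated the maximum
over the \emph{integer points} of $P$ by summing powers of $f$. De Loera, Dutra,
and K\"oppe \cite{DDK} treated the continuous problem by integrating these powers
with the algorithms of \cite{BBDKV,Software}; see also
\cite[Section 3.2]{Dutra}. Recently Hildebrand \cite{Hildebrand} gave a short
proof of the existence of integer and mixed-integer approximation schemes. His
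method samples $f$ at points and does not address the integral bounds.

The bounds of \cite{DDK} are as follows. Let
$M:=\max_{x,y\in P}\norm{x-y}_\infty$ be the largest coordinate width of $P$. Let
$\Lip>0$ be any Lipschitz constant of $f$, meaning that
$|f(x)-f(y)|\le\Lip\norm{x-y}_\infty$ on $P$. For $k>0$ put
$\gamma_k:=d/(d+k)$ and
\begin{equation}\label{eq:bounds}
 L_k:=\left(\frac{\int_P f(x)^k\dd x}{\vol(P)}\right)^{1/k},\qquad
 U_k:=\left(\frac{L_k}{1-\gamma_k}\right)^{1-\gamma_k}
      \left(\frac{M\Lip}{\gamma_k}\right)^{\gamma_k}.
\end{equation}
Our main goal is a short proof of the next theorem. We leave out the zero
polynomial, for which $L_k=U_k=0$. Monotonicity is meant in the weak sense.

\begin{theorem}[Theorem 1 in \cite{DDK}, corrected]\label{thm:main}
Suppose that $f\ne0$ is nonnegative on $P$, and put
$k_0:=\max\{1,\,d(\frac{\fmax}{M\Lip}-1)\}$.
\begin{enumerate}
\item For $k>0$, the numbers $L_k$ are increasing lower bounds for $\fmax$.

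\item For $k\ge k_0$, the numbers $U_k$ are upper bounds for $\fmax$, and so
their running minima are decreasing upper bounds. If
\begin{equation}\label{eq:slack}
 \Lip\ge 3(d+1)\max\{\Lip_0,\ \fmax/M\}
 \quad\text{for some Lipschitz constant $\Lip_0$ of $f$,}
\end{equation}
then $k_0=1$ and the sequence $U_k$ is itself decreasing.

\item Fix $d$. For rational $\Lip$ and integers $k\ge1$, the numbers $L_k^k$ and
$U_k^{d+k}$ are rational. They are computable in time polynomial in $D$, $k$, and
the binary size of $P$, $f$, and $\Lip$. A rational $\Lip$ satisfying
\eqref{eq:slack} is also computable in polynomial time.

\item Let $\epsilon>0$, let $U\ge\fmax$, and let $\rho\ge U/\fmax$ (for instance,
$\rho=U/L_1$). Every
\begin{equation}\label{eq:k}
 k\ge\max\left\{1,\ d\Big(\frac{U}{M\Lip}-1\Big),\
 d\Big(1+\frac2\epsilon\Big)
 \Big(\log\frac{M\Lip}{U}+\log\frac{2\rho}{\epsilon}\Big)\right\}
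\end{equation}
satisfies $k\ge k_0$ and
\[
 \text{\rm(i)}\ \ U_k-L_k\le\epsilon\fmax,\qquad
 \text{\rm(ii)}\ \ (1-\epsilon)\fmax\le L_k\le\fmax\le U_k\le(1+\epsilon)\fmax.
\]
\end{enumerate}
\end{theorem}

The bounds $L_k$ and $U_k$, the threshold $k_0$, and the complexity claim are
exactly those of \cite{DDK}. The statement differs in two places, where the
original is false if read literally.
\begin{itemize}
\item In \cite{DDK} the sequence $U_k$ is said, without proof, to decrease for
$k\ge k_0$. For an arbitrary $\Lip$ this can fail (Example~\ref{ex:monotone}).
Part 2 proves it for a computable choice of $\Lip$, and gives decreasing bounds
at least as good as $U_k$ for every choice.
\item In \cite{DDK} the exponent $k$ is said to be polynomial in $1/\epsilon$,
linear in $U/M\Lip$, and logarithmic in $M\Lip/U$. Formula \eqref{eq:k} has this
form, but it contains the term $\log\rho$, which measures the quality of the
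initial bound $U$. Such a term is unavoidable (Example~\ref{ex:rate}).
\end{itemize}

The proof, in Section~\ref{sec:main}, rests on the identity
\[
 U_k=\min_{t>0}\,\big(t^{-d/k}L_k+M\Lip\,t\big).
\]
Each claim about the size of $U_k$ then follows from one choice of $t$. The
ingredients are known. Shrinking $P$ toward a maximizer is the geometric idea of
\cite{DDK}, and it appears earlier in, for example, \cite{BK}. Passing between a
sum and a product by optimizing a scale is standard for interpolation
inequalities of Gagliardo--Nirenberg type. Integration by Fourier--Motzkin
elimination is described by Schechter \cite{Schechter}. The simplification comes
from working with the sum throughout, in place of the product \eqref{eq:bounds}.

The second theorem of \cite{DDK} concerns polynomials that may change sign. Write
$P=\{x\mid g_1(x)\ge0,\dots,g_n(x)\ge0\}$, with one rational affine function
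$g_i$ for each facet. A \emph{Handelman decomposition} \cite{Handelman} of degree
$N$ expresses a polynomial as
$\sum_{|\alpha|\le N}c_\alpha g_1^{\alpha_1}\cdots g_n^{\alpha_n}$ with all
$c_\alpha\ge0$.

\begin{theorem}[compare Theorem 3 in \cite{DDK}]\label{thm:handelman}
Fix $d$ and $n$. Let $f$ have degree $D\ge1$ and arbitrary sign, and let $\fmin$
be its minimum on $P$.
\begin{enumerate}
\item In time polynomial in $D$, $k$, and the binary size of $P$ and $f$, one can
find a shift $s$ with $f+s\ge0$ on $P$, a Handelman decomposition of $(f+s)^k$ of
degree $kD$, and the value of $\int_P(f(x)+s)^k\dd x$.
\item Let $P$ be a simplex and $0<\epsilon\le1$, and use affine coordinates in
which $P$ is the standard simplex. In polynomial time one can choose $s$ and
$\Lip$ so that the bounds for $f+s$ satisfy $U_k-L_k\le\epsilon(\fmax-\fmin)$ for
some $k\ge k_0$ that is polynomial in $1/\epsilon$ and $2^D$, and hence in
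$1/\epsilon$ and $D^D\binom{2D-1}{D}$.
\end{enumerate}
\end{theorem}

The statement in \cite{DDK} does not mention the choice of coordinates in part 2,
but Example~\ref{ex:rate} shows that a choice is needed. We prove
Theorem~\ref{thm:handelman} in Section~\ref{sec:handelman}.

\section{Bounding the maximum by integrals over a general polytope}
\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. We abbreviate $a:=M\Lip$ and
$\gamma:=\gamma_k$, and set
\[
 \Phi_k(t):=t^{-d/k}L_k+at\qquad(t>0).
\]
Note that $L_k>0$, since a nonzero polynomial does not vanish on all of $P$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
The average of $f^k$ is at most $\fmax^k$. For $j>k$, Jensen's inequality for the
convex function $z^{j/k}$ gives $L_k^j\le L_j^j$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $k>0$.
\begin{enumerate}
\item[\rm(a)] $\fmax\le\Phi_k(t)$ for $0<t\le1$.
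\item[\rm(b)] $U_k\le\Phi_k(t)$ for all $t>0$, with equality at
$t=\tau:=\gamma U_k/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x^*$ maximize $f$ on $P$, and let $y$ minimize $f$ on
$(1-t)x^*+tP\subseteq P$. This subset has volume $t^d\vol(P)$, so
$t^df(y)^k\le L_k^k$. Since $\norm{x^*-y}_\infty\le tM$, we get
$\fmax\le f(y)+at\le\Phi_k(t)$.

(b) Take the two numbers $t^{-d/k}L_k/(1-\gamma)$ and $at/\gamma$, with weights
$1-\gamma$ and $\gamma$. Their arithmetic mean is $\Phi_k(t)$. Their geometric
mean is $U_k$, because $(1-\gamma)d/k=\gamma$ makes the powers of $t$ cancel.
This gives the inequality. At $t=\tau$ the second number equals the geometric
mean, so the first does too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
If $\tau\le1$, then $U_k=\Phi_k(\tau)\ge\fmax$ by Lemma~\ref{lem:key}. If
$\tau>1$, then $U_k>a/\gamma\ge\fmax$, because $k\ge k_0$.

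Now assume \eqref{eq:slack}, and let $k\ge1$ and $c:=3(d+1)$. Both $\Lip$ and
$\Lip/c$ are Lipschitz constants with $k_0=1$. The bound just proved, applied
with $\Lip/c$, reads $c^{-\gamma}U_k\ge\fmax$. Since
$(1-\gamma)^{-1/\gamma}=(1+d/k)^{k/d}(1+d/k)\le c$, it follows that
\[
 v:=\tau^{-d/k}L_k=(1-\gamma)U_k\ge\fmax.
\]
For $j\ge k$ we thus have $\tau^{-d}L_j^j\le\fmax^{j-k}\,\tau^{-d}L_k^k\le v^j$.
Hence $U_j\le\Phi_j(\tau)\le v+a\tau=U_k$.
\end{proof}

For the complexity claims, degrees and exponents are encoded in unary and all
other data in binary. Let $\norm{h}_1$ be the sum of the absolute values of the
coefficients of a polynomial $h$. If $h$ has degree $N$, it has at most $(N+1)^d$
coefficients, and we always have $\norm{h_1h_2}_1\le\norm{h_1}_1\norm{h_2}_1$.
After clearing denominators, these two facts show that powers and affine
substitutions can be expanded in polynomial time when the number of variables is
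fixed.

\begin{lemma}\label{lem:integrate}
Fix $d$. Given $h\in\Q[x_1,\dots,x_d]$ and rational linear inequalities defining
a bounded set $Q\subset\R^d$, possibly empty or of lower dimension, the integral
$\int_Qh(x)\dd x$ is rational and computable in polynomial time.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ the integral is the constant $h$ if the
inequalities hold, and $0$ otherwise. For $d\ge1$ write $x=(y,z)$ with $z\in\R$.
Sort the inequalities into the forms $z\ge\ell_i(y)$, $z\le u_j(y)$, and
$w_r(y)\ge0$, and delete repetitions. If one of the first two forms is absent,
the bounded set $Q$ is empty. Otherwise its projection to $\R^{d-1}$ is the union
of the bounded polyhedra
\[
 Q_{ij}:=\{y\mid \ell_p(y)\le\ell_i(y)\le u_j(y)\le u_q(y)
 \text{ and } w_r(y)\ge0\text{ for all }p,q,r\}.
\]
Two of these meet only where two distinct affine functions agree, which is a null
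set (and is empty if $d=1$). If $G$ is the termwise antiderivative of $h$ in $z$,
Fubini's theorem gives
\[
 \int_Qh(x)\dd x=\sum_{i,j}\int_{Q_{ij}}
 \big(G(y,u_j(y))-G(y,\ell_i(y))\big)\dd y.
\]
In polynomial time we have reduced the problem to quadratically many instances
in dimension $d-1$, with integrands of degree at most $\deg h+1$. The induction
hypothesis applies to each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Linear programming gives $M$ and a rational $B\ge1$ with $P\subseteq[-B,B]^d$.
Lemma~\ref{lem:integrate}, applied to $f^k$ and to $1$, gives $L_k^k$, and then
\[
 U_k^{d+k}=L_k^k\,a^d\,\frac{(d+k)^{d+k}}{d^dk^k}.
\]
On $P$ we have $f\le\norm{f}_1B^D$ and $\sum_i|\partial_if|\le D\norm{f}_1B^D$.
So $\Lip=3(d+1)(D+1/M)\norm{f}_1B^D$ satisfies \eqref{eq:slack}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
The first two entries of \eqref{eq:k} give $k\ge k_0$. Take
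$t:=\epsilon\fmax/(2a)$. The third entry gives
$\frac dk\log\frac1t\le\frac{\epsilon}{2+\epsilon}\le\log(1+\frac\epsilon2)$,
that is, $t^{-d/k}\le1+\frac\epsilon2$. By Lemma~\ref{lem:key}(b),
\[
 U_k\le\Phi_k(t)\le\Big(1+\frac\epsilon2\Big)L_k+\frac\epsilon2\fmax
 \le L_k+\epsilon\fmax.
\]
This is (i), and (ii) follows because $L_k\le\fmax\le U_k$.
\end{proof}

We add two remarks. First, if one puts $\rho=1$ in \eqref{eq:k}, the same proof
with $t=\epsilon U/(2a)$ gives $U_k-L_k\le\epsilon U$. So the dependence stated
in \cite{DDK} holds with no extra term when the error is measured against $U$.
Second, the proofs of parts 1, 2, and 4 apply unchanged to any nonzero,
nonnegative Lipschitz function on a convex body.

\subsection{Examples and comparison with the original proof}

The following examples explain our changes to the statements in \cite{DDK}.

\begin{example}\label{ex:monotone}
Let $P=[0,1]$ and $f(x)=1+x$, with $M=\Lip=1$. Then $k_0=1$, $U_1^2=6$, and
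$U_2^3=63/4$. Since $6^3<(63/4)^2$, we have $U_1<U_2$.
\end{example}

\begin{example}\label{ex:rate}
For an integer $m\ge1$, let $P$ be the triangle with vertices $(0,0)$, $(1,0)$,
$(0,1/m)$, and let $f(x)=mx_2$. Then $M=\fmax=1$ and $L_1=1/3$, and every
Lipschitz constant satisfies $\Lip\ge m$. So $U:=M\Lip$ is a valid initial bound,
with $U/M\Lip=M\Lip/U=1$ for all $m$. By \eqref{eq:bounds}, $U_k\ge m^\gamma/3$
for $k\ge1$. Conclusion (i) implies $U_k\le1+\epsilon$, and therefore
\[
 k+2\ge\frac{2\log m}{\log(3+3\epsilon)}.
\]
Thus no function of $d$, $D$, $\epsilon$, and $U/M\Lip$ bounds the required $k$.
For $\Lip=m$ we have $U/\fmax=m$, so the logarithmic dependence on $\rho$ in
\eqref{eq:k} has the right order.

Shifting $f$ does not help. For $f+s$ with any $s\ge0$ we still have
$U_k\ge m^\gamma/3$. If $k\ge k_0$, then $a/\gamma\ge L_k$, and \eqref{eq:bounds}
gives $L_k\le(1-\gamma)^{1-\gamma}U_k$. So for each fixed $k$ the gap $U_k-L_k$
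tends to infinity with $m$, although $\fmax-\fmin=1$. This is why
Theorem~\ref{thm:handelman}, part 2, specifies coordinates.
\end{example}

In \cite{DDK}, part 2 goes through superlevel sets, H\"older's inequality, and
the maximization of a piecewise defined function. Part 4 uses two calculus lemmas
and estimates three factors of $U_k/L_k$ separately. Lemma~\ref{lem:key} replaces
all of these steps, and it lowers the dependence of $k$ on $\epsilon$ from
$\epsilon^{-1-\delta}$, for any $\delta>0$, to $\epsilon^{-1}\log(1/\epsilon)$.
The term $\log\rho$ is lost in \cite{DDK} at the step that bounds $L_k^{-\gamma}$
above by $U^{-\gamma}$; since $L_k\le U$, that inequality goes the other way.
Finally, part 3 is obtained there from \cite{BBDKV,Software}, which use
triangulations, powers of linear forms, and generating functions.
Lemma~\ref{lem:integrate} needs only Fubini's theorem, although we do not claim
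that it is as fast in practice.

\section{Handelman decompositions and their complexity guarantees}
\label{sec:handelman}

As in \cite{PR,DDK}, we write $f$ as a form in the $g_i$. Because the shift is
free, the effective version of P\'olya's theorem used there is not needed. Put
$\sigma:=y_1+\dots+y_n$.

\begin{proof}[Proof of Theorem~\ref{thm:handelman}, part 1]
Let $\Lambda:=\max_P\sum_ig_i>0$. Linear programming duality gives, in polynomial
time, rational $\mu_i\ge0$ with $\Lambda-\sum_ig_i=\sum_i\mu_ig_i$. Replacing
$g_i$ by its positive multiple $(1+\mu_i)g_i/\Lambda$, we may assume that
$\sum_ig_i=1$. As $P$ contains no line, the linear parts of the $g_i$ span all
linear forms. So each $x_j$ is a linear combination of the $g_i$, found by
solving a linear system. Substitute these combinations into $f$, and bring each
term to degree $D$ by multiplying with a power of $\sum_ig_i$. This yields a form
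$H(y_1,\dots,y_n)$ of degree $D$ with $f=H(g_1,\dots,g_n)$.

Take $s:=\norm{H}_1$. Every monomial of degree $D$ has coefficient at least $1$
in $\sigma^D$, so $H+s\sigma^D$ has nonnegative coefficients. Hence $f+s\ge0$ on
$P$, and
\[
 (f+s)^k=(H+s\sigma^D)^k(g_1,\dots,g_n)
\]
is a Handelman decomposition. All expansions take polynomial time because $n$ is
fixed, and Lemma~\ref{lem:integrate} computes the integral.
\end{proof}

Algorithm 1 of \cite{DDK} selects $s$ differently, by minimizing
$s+\sum_\alpha c_\alpha$ over the decompositions of $f+s$ of degree $D(D-1)+1$.
That choice is covered too. The linear program has polynomial size, its objective
is at least $-\fmin$, and it is feasible by the proof above because
$D\le D(D-1)+1$.

For part 2 we bound the coefficients of $H$ by its values. We use Lagrange
interpolation on the regular grid, an idea taken from de Klerk, Laurent, and
Parrilo \cite{KLP}.

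\begin{proof}[Proof of Theorem~\ref{thm:handelman}, part 2]
Put $R:=\fmax-\fmin$. Absorbing a constant into the shift, we may assume that $f$
vanishes at a vertex of $P$, so that $|f|\le R$ on $P$. Construct $H$ and
$s=\norm{H}_1$ as above. Now $n=d+1$ and the $y_i=g_i(x)$ are the barycentric
coordinates of $P$. So $|H|\le R$ on $\Delta:=\{y\ge0\mid\sigma=1\}$.

For $|\alpha|=D$, consider the form
\[
 E_\alpha:=\prod_{i=1}^n\frac1{\alpha_i!}\prod_{j=0}^{\alpha_i-1}(Dy_i-j\sigma).
\]
For $|\beta|=D$ we have $E_\alpha(\beta/D)=\prod_i\binom{\beta_i}{\alpha_i}$,
which is $1$ if $\beta=\alpha$ and $0$ otherwise. By a dimension count the
$E_\alpha$ are a basis of the forms of degree $D$, and
$H=\sum_\alpha H(\alpha/D)E_\alpha$. Each factor satisfies
$\norm{Dy_i-j\sigma}_1\le nD$. Therefore
\[
 s\le R\,(nD)^D\sum_{|\alpha|=D}\frac1{\alpha_1!\cdots\alpha_n!}
 =R\,\frac{(n^2D)^D}{D!}\le CR,\qquad C:=(3n^2)^D.
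\]

On $\Delta$ we have $|H|\le s$ and $\sum_i|\partial_iH|\le Ds$. So in the
coordinates $y_1,\dots,y_d$, with $y_n=1-y_1-\dots-y_d$, we have $M=1$ and may
take $\Lip=2dDs$. The maximum of $f+s$ lies in $[s,2s]$. Apply
Theorem~\ref{thm:main}, part 4, to $f+s$ with $U=2s$, $\rho=2$, and accuracy
$\epsilon/(2C)$. It gives $U_k-L_k\le\epsilon s/C\le\epsilon R$ for
\[
 k=\left\lceil d\Big(1+\frac{4C}{\epsilon}\Big)
 \log\frac{8dDC}{\epsilon}\right\rceil.
\]
Finally, $C$ is a fixed power of $2^D$, and $2^D\le2\binom{2D-1}{D}$.
\end{proof}

\end{document}
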